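\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question}{Q}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\hS}{\hat{\Sigma}_{n}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calN}{\mathcal{N}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title[Dimension-free covariance concentration for ULA]{On dimension-free concentration and sharp sample complexity for covariance estimation via the unadjusted Langevin algorithm}
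\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a dimension-free concentration bound for the sample covariance matrix of the unadjusted Langevin algorithm (ULA) with an $\alpha$-convex smooth potential $f$.
Under the hypotheses of the bound of Nakakita (2026), the dimension $d$ is replaced, with no logarithmic loss, by a stable rank $r\le 1\vee\sup_x\alpha^2\tr[(\nabla^2f(x))^{-2}]\le d$.
The bound is attained up to constants by every Gaussian target.
It gives sample complexity of order $\kappa\sqrt d\,r/\epsilon^3$ after burn-in, for condition number $\kappa$ and relative precision $\epsilon$, and we prove a matching lower bound for ULA in high dimension.
We also show that a single chain can be cheaper than embarrassingly parallel ULA by a factor of order $\sqrt d$.
\end{abstract}

\maketitle

\section{Introduction}
Let $\pi(\diff x)\propto e^{-f(x)}\diff x$ be a Gibbs distribution on $\R^d$ whose potential satisfies $\alpha I_d\preceq\nabla^2f\preceq\beta I_d$.
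Its covariance matrix $\Cov(\pi)$ is needed for uncertainty quantification and for preconditioning, and it is usually estimated from the output of a Markov chain.
We consider the unadjusted Langevin algorithm (ULA) with step size $\eta$, burn-in length $m$ and sample size $n$:
\[
X_i=X_{i-1}-\eta\nabla f(X_{i-1})+\sqrt{2\eta}Z_i,\qquad i=1,\ldots,m+n,
\]
where the $Z_i$ are standard Gaussian vectors, independent of each other and of $X_0$.
This is the Euler scheme for the Langevin diffusion.
For $\eta<1/\beta$ it has a unique invariant law $\pi_\eta$, which approximates $\pi$ \citep{DM19}.

\subsection{Problem setting}
The estimator of interest is
\[
\hS=\frac1n\sum_{i=m+1}^{m+n}(X_i-\bar X_n)(X_i-\bar X_n)^\top,\qquad \bar X_n=\frac1n\sum_{i=m+1}^{m+n}X_i.
\]
Write $\Psi(s)=\sqrt s\vee s$ and $\kappa=\beta/\alpha$.
\citet[Theorem 1]{N26} proves that, after a suitable burn-in, with probability at least $1-\delta$,
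\begin{equation}\label{eq:old}
\|\hS-\E\hS\|\le\frac C\alpha\Psi\left(\frac{d+\log\delta^{-1}}{\alpha\eta n}\right).
\end{equation}
That paper deduces that $\calO(\kappa^2d^2(d+\log\delta^{-1})/\epsilon^4)$ iterations estimate $\Cov(\pi)$ to within $\epsilon/\alpha$.
It also treats embarrassingly parallel ULA, which runs $N$ independent chains for $m+1$ steps and returns the sample covariance matrix $\tilde\Sigma_N$ of their endpoints.
The upper bound obtained for that method is larger by a logarithmic factor.

For independent Gaussian data, the dimension in such bounds can be replaced by the effective rank $\tr\Sigma/\|\Sigma\|$ of the covariance matrix \citep{KL17}.
This suggests the following question.
\begin{question}
Which intrinsic dimension governs covariance estimation along a single ULA trajectory, and how many iterations does the estimation really need?
\end{question}

\subsection{Main contributions}
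\begin{itemize}
\item \textbf{Dimension-free concentration.}
With no additional hypothesis, $d$ in \eqref{eq:old} can be replaced by a quantity $r\le d$ defined through the trace of the \emph{squared} inverse Hessian (Theorem~\ref{thm:main}).
For Gaussian targets $r=\tr(\Sigma^2)/\|\Sigma\|^2$, which can be much smaller than the effective rank.
The bound is sharp for every such target (Proposition~\ref{prop:gauss}).
\item \textbf{Sharp sample complexity.}
After burn-in, $\calO(\kappa\sqrt d\,(r+\log\delta^{-1})/\epsilon^3)$ iterations suffice (Proposition~\ref{prop:upper}).
In the high-dimensional regime specified in Proposition~\ref{prop:lower}, this order is necessary for ULA jointly in $\kappa,d,r,\epsilon$ and $\delta$.
\item \textbf{A polynomial gap between one chain and many.}
There is a target for which one chain needs $\calO(\sqrt d/\epsilon^2)$ iterations, whereas embarrassingly parallel ULA needs $\Omega(d/\epsilon^2)$ (Proposition~\ref{prop:ep}).
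\end{itemize}

\subsection{Literature review}
\subsubsection*{Covariance estimation by Markov chains}
The closest work is \citet{N26}, whose setting and whose log-Sobolev inequality for trajectories we use.
\citet{KZ24} study reversible chains that leave $\pi$ exactly invariant.
Their bounds involve $\tr\Cov(\pi)$ and logarithms of $d$, and they give $\tilde\calO(\kappa d^{3/2}/\epsilon^2)$ queries for a high-accuracy sampler.
Our lower bounds concern ULA only and do not apply to such samplers.
\citet{HMN26} analyse the cost of learning a preconditioner from a chain.

\subsubsection*{Bias of ULA}
\citet{PW26} prove $W_2(\pi,\pi_\eta)\le6\eta\sqrt{\kappa\beta d}$.
With \eqref{eq:old} and an elementary inequality, this already yields $\calO(\kappa d^{3/2}/\epsilon^3)$ iterations for fixed $\delta$.
We regard this rate as the benchmark for ULA.
What is new in Section~\ref{sec:comp} is the replacement of a factor $d$ by $r$, together with the lower bounds.
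\citet{CPW26} find regimes where the bias of low-dimensional observables is dimension-free, and an example where the bias of the mean grows with $d$.

\subsubsection*{Dimension-free concentration}
\citet{Z24} derives effective-rank bounds for independent data by the variational method of \citet{CG17}, and \citet{NAI24} treat dependent data.
\citet{A15} obtains concentration of quadratic forms from isoperimetry of the joint law.
The bounds of \citet{BBvH23} cover jointly Gaussian data with arbitrary dependence, up to terms with logarithms of the dimension.
Our proof uses the Maurey--Pisier inequality \citep{P86}, a Gaussian matrix bound from the variational method \citep{CG17,AA25}, and a standard Gaussian decoupling, of the kind used for correlated matrices by \citet{BB21}.

\subsection{Notation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $W_2$ for the 2-Wasserstein distance, and $x^*$ for the minimizer of $f$.
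The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Paper organization}
Section~\ref{sec:conc} states the concentration results and Section~\ref{sec:comp} the complexity results.
All proofs are in Appendix~\ref{app}.

\section{Dimension-free concentration of the sample covariance matrix}\label{sec:conc}
\subsection{Setup}
A law $\nu$ satisfies LSI($K$) if $\mathrm{Ent}_\nu(g^2)\le2K\int|\nabla g|^2\diff\nu$ for all smooth $g$.
This implies the Poincar\'e inequality with constant $K$, and the bound $\nu(g\ge\int g\,\diff\nu+\sqrt{2Kt})\le e^{-t}$ for $1$-Lipschitz $g$ \citep{BGL14}.

\begin{assumption}\label{asmp}
$f\in\mathcal C^2(\R^d;\R)$ and $\alpha I_d\preceq\nabla^2f\preceq\beta I_d$, where $0<\alpha\le\beta$.
\end{assumption}

\begin{definition}
The \emph{local stable rank} of $f$ and the \emph{stable rank along the trajectory} are
\[
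\rho(x)=\alpha^2\tr\left[(\nabla^2f(x))^{-2}\right],\qquad r=\E\Big[1\vee\max_{0\le i<m+n}\rho(X_i)\Big].
\]
\end{definition}
We always have $d/\kappa^2\le\rho\le d$, and hence $r\le d$.
If $\nabla^2f\succeq H\succeq\alpha I_d$ for a fixed matrix $H$, then $\rho\le\alpha^2\tr H^{-2}$.
For example, take a smooth log-concave likelihood and a Gaussian prior with covariance eigenvalues $j^{-a}$, $1\le j\le d$.
With $\alpha=1$, the rank $r$ is bounded uniformly in $d$ as soon as $a>1/2$, while the effective rank of the prior is unbounded for $a\le1$.

\subsection{Concentration bound}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{asmp} hold, let $\eta\in(0,1/\beta)$, and let the law of $X_0$ satisfy \textup{LSI}$(\kappa_0)$.
Suppose that $m\ge0$ and $n\ge1$ satisfy
\begin{equation}\label{eq:burn}
(1-\alpha\eta)^{m+1}\kappa_0\le\eta,\qquad 4(1-\alpha\eta)^{m+1}\left(\E|X_0-x^*|^2+d/\alpha\right)\le\eta n.
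\end{equation}
Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\hS-\E\hS\|\le\frac C\alpha\left(\sqrt{\frac{r+\log\delta^{-1}}{\alpha\eta n}}\vee\frac{r+\log\delta^{-1}}{\alpha\eta n}\right).
\]
If $f$ is symmetric about $x^*$ and $X_0=x^*$, the conclusion holds without \eqref{eq:burn}.
\end{theorem}

Condition \eqref{eq:burn} is the burn-in condition of \citet[Theorem 1]{N26}, written without logarithms.
Since $r\le d$, we recover that theorem up to the absolute constant, which we do not track.
The next result shows that no further gain is possible for any Gaussian target.

\begin{proposition}\label{prop:gauss}
Let $f(x)=x^\top Hx/2$, where $H$ has eigenvalues $\alpha=h_1\le\dots\le h_d\le\beta$, so that $r=\alpha^2\tr H^{-2}$.
Let $X_0=0$, $\eta\in(0,1/\beta)$, $m\ge0$, $n\ge2$, $\alpha\eta n\ge1/4$ and $0<\delta\le e^{-9}$.
For either $S=\E\hS$ or $S=\Cov(\pi)$, with probability at least $\delta$,
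\[
\|\hS-S\|\ge\frac c\alpha\Psi\left(\frac{r+\log\delta^{-1}}{\alpha\eta n}\right).
\]
\end{proposition}

\subsection{Technical remarks on Theorem~\ref{thm:main}}
The square in $\rho$ has a simple interpretation.
A direction with curvature $h$ has variance about $1/h$, and it also decorrelates in time about $1/h$.
A time average benefits from both effects, whereas independent sampling benefits only from the first.

The log-Sobolev inequality controls the fluctuations of $\|\hS-\E\hS\|$ about its mean, so the main task is to bound that mean without a net of the sphere.
The Maurey--Pisier inequality reduces it to the norm of a conditionally Gaussian matrix built from the linearized chain.
Two difficulties remain.
First, the Hessians along the path need not share eigenvectors or eigenvalues.
We handle this with a trace inequality and the Hardy--Littlewood maximal function in time (Lemma~\ref{lem:jac}).
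Second, the noncommutative Khintchine inequality would lose a logarithm of $d$.
We avoid it by splitting the linearized chain according to the age of the noise and estimating products of pairs of pieces (Proposition~\ref{prop:lin}).

\section{Sample complexity of covariance estimation}\label{sec:comp}
In this section all chains start at $x^*$.
We call an estimator \emph{$(\epsilon,\delta)$-accurate} if it is within $\epsilon/\alpha$ of $\Cov(\pi)$ in operator norm with probability at least $1-\delta$.

\subsection{Sample complexity for a single chain}
\begin{proposition}\label{prop:upper}
Let Assumption~\ref{asmp} hold, let $\bar r\ge1\vee\sup_x\rho(x)$, and let $\epsilon,\delta\in(0,1)$.
Then $\hS$ is $(\epsilon,\delta)$-accurate whenever
\[
\eta\le\frac{c\,\epsilon}{\beta\sqrt d},\qquad m\ge\frac{\log(4d)}{\alpha\eta},\qquad n\ge\frac{C(\bar r+\log\delta^{-1})}{\alpha\eta\epsilon^2}.
\]
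\end{proposition}
With the largest admissible step size, the total number of iterations is
\begin{equation}\label{eq:total}
m+n=\calO\left(\frac{\kappa\sqrt d\,(\bar r+\log\delta^{-1})}{\epsilon^3}+\frac{\kappa\sqrt d\log(4d)}{\epsilon}\right).
\end{equation}
The factor $\sqrt d$ comes from a bound on $W_2(\pi,\pi_\eta)$.
One might hope to remove it, since the covariance bias is dimension-free for Gaussian targets.
In general this is impossible.

\begin{proposition}\label{prop:lower}
There are absolute constants $c,C>0$ with the following property.
Let
\[
\kappa\ge C,\qquad C(d/\kappa^2+\log d)\le\bar r\le d,\qquad d^{-1/2}\le\epsilon\le c,\qquad 0<\delta\le c.
\]
Suppose that $\eta\in(0,1/\beta)$, $m$ and $n$ make $\hS$ $(\epsilon,\delta)$-accurate for every $f$ that satisfies Assumption~\ref{asmp} and $\sup\rho\le\bar r$. Then
\[
\eta\le\frac{C\epsilon}{\beta\sqrt d}\qquad\text{and}\qquad n\ge\frac{c\,\kappa\sqrt d\,(\bar r+\log\delta^{-1})}{\epsilon^3}.
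\]
\end{proposition}
The class of such potentials is empty if $\bar r<d/\kappa^2$.
In the stated range the first term of \eqref{eq:total} dominates, so the two propositions match up to constants.
Taking $\bar r=d$ shows that the complexity under Assumption~\ref{asmp} alone is $\Theta(\kappa\sqrt d\,(d+\log\delta^{-1})/\epsilon^3)$ in this regime.

\subsection{Comparison with embarrassingly parallel ULA}
\begin{proposition}\label{prop:ep}
Let $f$ be as in Proposition~\ref{prop:gauss}, with $r=\alpha^2\tr H^{-2}$ and $r_1=\alpha\tr H^{-1}$.
Let $\eta\in(0,1/\beta)$, $0<\epsilon\le1/4$ and $0<\delta\le e^{-10}$.
\begin{enumerate}
\item[(a)] If $\alpha\eta\le\epsilon/2$, $m=0$ and $n\ge C(r+\log\delta^{-1})/(\alpha\eta\epsilon^2)$, then $\hS$ is $(\epsilon,\delta)$-accurate.
\item[(b)] If $\tilde\Sigma_N$ is $(\epsilon,\delta)$-accurate, then $N(m+1)\ge c(r_1+\log\delta^{-1})/(\alpha\eta\epsilon^2)$.
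\end{enumerate}
\end{proposition}
Take $H=\alpha\diag(1,\sqrt d,\ldots,\sqrt d)$ and $\beta=\alpha\sqrt d$, so that $r\le2$ and $r_1\ge\sqrt d$.
Fix $\delta$ and let $\epsilon\ge d^{-1/2}$.
One chain with $\eta=1/(2\beta)$ succeeds in $\calO(\sqrt d/\epsilon^2)$ iterations.
The parallel method needs $\Omega(d/\epsilon^2)$ iterations for every $\eta<1/\beta$.
The logarithmic difference found by \citet{N26} is caused by repeated burn-in.
The polynomial difference here is caused by variance, because keeping only endpoints discards many nearly independent observations of the fast directions.

\appendix
\section{Proofs}\label{app}
Replacing $X_i$, $f$, $\eta$, $\kappa_0$ by $\sqrt\alpha X_i$, $f(\cdot/\sqrt\alpha)$, $\alpha\eta$, $\alpha\kappa_0$, we assume throughout that $\alpha=1$.
We put $T=\eta n$, and let $P$ be the orthogonal projection of $\R^n$ onto the vectors whose coordinates sum to zero.

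\subsection{Preliminaries}
The map $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta)$-Lipschitz and fixes $x^*$.
Hence $\int|x-x^*|^2\diff\pi_\eta\le2d$, and the Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:var}
\Cov(X_i\mid X_0)\preceq2\eta\sum_{\ell\ge0}(1-\eta)^{2\ell}I_d\preceq2I_d.
\end{equation}

\begin{lemma}[{\citealp[Proposition 4]{N26}}]\label{lem:lsi}
Let Assumption~\ref{asmp} hold, let $\eta<1/\beta$, and let the law of $X_0$ satisfy \textup{LSI}$(\kappa_0)$ with $(1-\eta)^{m+1}\kappa_0\le2\eta$.
Then the law of $\sqrt\eta\,(X_{m+1},\ldots,X_{m+n})$ satisfies \textup{LSI}$(2)$.
\end{lemma}
In particular, under these hypotheses $\|\Cov(\bar X_n)\|\le2/T$.

\begin{lemma}[{Maurey--Pisier; \citealp[Theorem 2.2]{P86}}]\label{lem:mp}
Let $g$ be a $\mathcal C^1$ map from a Euclidean space to a finite-dimensional normed space, with derivative of polynomial growth.
For independent standard Gaussian vectors $Z,Z'$ and $p\ge1$,
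\[
\E\|g(Z)-\E g(Z)\|^p\le2^p\,\E\|\nabla g(Z)Z'\|^p.
\]
\end{lemma}

For a matrix $G$ with centred, jointly Gaussian entries, define
\begin{gather*}
\sigma_1(G)^2=\sup_{|v|=1}\E|G^\top v|^2,\qquad\sigma_2(G)^2=\sup_{|u|=1}\E|Gu|^2,\\
\sigma_*(G)^2=\sup_{|u|=|v|=1}\E(v^\top Gu)^2,\qquad\sigma_F(G)^2=\E\|G\|_F^2.
\end{gather*}
The following bound comes from the argument of \citet{CG17}; see also \citet{AA25}.
We include the short proof.

\begin{lemma}\label{lem:cg}
$(\E\|G\|)^2\le2(\sigma_1^2+\sigma_2^2+2\sigma_*\sigma_F)$.
\end{lemma}
\begin{proof}
We may assume $G\not\equiv0$.
Let $q(x,y)=\E(x^\top Gy)^2$ and $\gamma,\lambda>0$.
Put $\nu_{v,u}=\calN(v,I/\gamma)\otimes\calN(u,I/\gamma)$.
For unit vectors $u,v$, the relative entropy of $\nu_{v,u}$ with respect to $\nu_{0,0}$ is $\gamma$.
The Donsker--Varadhan formula therefore gives
\[
\lambda v^\top Gu\le\frac{\lambda^2}2\int q\,\diff\nu_{v,u}+\gamma+\log\int e^{\lambda x^\top Gy-\lambda^2q(x,y)/2}\,\diff\nu_{0,0}.
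\]
The last term does not depend on $u,v$, and its expectation is nonpositive by Jensen's inequality.
Moreover, $\int q\,\diff\nu_{v,u}\le\sigma_*^2+(\sigma_1^2+\sigma_2^2)/\gamma+\sigma_F^2/\gamma^2$.
Take the supremum over $u,v$ and then the expectation, optimize $\lambda$, and set $\gamma=\sigma_F/\sigma_*$.
\end{proof}

If $G'$ is an independent copy of $G$, then $U=(G+G')/\sqrt2$ and $V=(G-G')/\sqrt2$ are again independent copies of $G$, and
\begin{equation}\label{eq:rot}
GG^\top-G'G'^\top=UV^\top+VU^\top.
\end{equation}
By Jensen's inequality, it follows that
\begin{equation}\label{eq:dec}
\E\|G\|^2\le\sigma_1(G)^2+2\E\|G'G^\top\|.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
We first fix the trajectory and study its linearization. Put
\[
R=1\vee\max_{0\le a<m+n}\rho(X_a),\qquad M_a=I_d-\eta\nabla^2f(X_a),\qquad J_{j,i}=M_{i-1}\cdots M_j,
\]
with $J_{i,i}=I_d$. Thus $\E R=r$ and $0\preceq M_a\preceq(1-\eta)I_d$.
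Sums over $a$ are always restricted to $0\le a<m+n$.
Let $Z'$ be a copy of $Z=(Z_i)$ independent of $(X_0,Z)$, and let $\E'$ denote expectation over $Z'$ only.
The derivative of $X_i$ with respect to $Z$ in the direction $Z'$ is
\[
Y_i=\sqrt{2\eta}\sum_{j=1}^iJ_{j,i}Z_j'.
\]
Let $\Y$ be the $n\times d$ matrix with rows $\sqrt\eta\,Y_i^\top$, $m<i\le m+n$.
Split this index set into at most $T+1$ consecutive blocks $I$ of length $\lceil1/\eta\rceil\le2/\eta$, the last one possibly shorter.
A subscript $I$ on a matrix selects the rows in $I$.

\begin{lemma}\label{lem:jac}
The following bounds hold for every trajectory.
\begin{enumerate}
\item[(a)] $\|J_{j,j+\ell}\|_F^2\le4R(1-\eta)^\ell/((\ell+1)\eta)^2$ for $\ell\ge0$.
\item[(b)] $\E'|\Y^\top w|^2\le CR|w|^2$ for all $w\in\R^n$.
\item[(c)] $\E'\|\Y_I\|^2\le CR$ for every block $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
H\"older's inequality for Schatten norms and the AM--GM inequality give, for $L\ge1$,
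\begin{equation}\label{eq:holder}
|\tr(M_{a_1}\cdots M_{a_L})|\le\frac1L\sum_{l=1}^L\tr M_{a_l}^L.
\end{equation}
From $\nabla^2f\preceq\eta^{-1}I_d$, $e^{-x}\le x^{-2}$ and $\sum_LLx^L=x/(1-x)^2$ we obtain, respectively,
\begin{equation}\label{eq:spec}
d\eta^2\le R,\qquad\tr M_a^L\le\frac R{(L\eta)^2},\qquad\eta^2\sum_{L\ge1}L\tr M_a^L\le R.
\end{equation}

(a) The case $\ell=0$ follows from the first bound in \eqref{eq:spec}.
For $\ell\ge1$, \eqref{eq:holder} gives $\|J_{j,j+\ell}\|_F^2\le\max_a\tr M_a^{2\ell}\le(1-\eta)^\ell R/(\ell\eta)^2$.

(b) Index $w$ by $m<i\le m+n$ and extend it by zero to $\mathbb Z$. Then
\[
\E'|\Y^\top w|^2=2\eta^2\sum_{i,i'}\sum_{1\le j\le i\wedge i'}w_iw_{i'}\tr(J_{j,i}^\top J_{j,i'}).
\]
The trace has $L=i+i'-2j$ factors, and the terms with $L=0$ contribute $2\eta^2d|w|^2\le2R|w|^2$.
For $L\ge1$, each $M_a$ occurs at most twice, and only if $|i-a|\vee|i'-a|\le L$.
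Also, $j$ is determined by $(i,i',L)$.
Let $w_a^*=\sup_{L\ge0}(2L+1)^{-1}\sum_{|i-a|\le L}|w_i|$.
By \eqref{eq:holder} and \eqref{eq:spec}, the terms with $L\ge1$ contribute at most
\[
4\eta^2\sum_a\sum_{L\ge1}\frac{\tr M_a^L}L\Big(\sum_{|i-a|\le L}|w_i|\Big)^2\le36R\sum_a(w_a^*)^2.
\]
The Hardy--Littlewood maximal inequality on $\ell^2(\mathbb Z)$ bounds the last sum by $C|w|^2$.

(c) Let $Q_i=\E'Y_iY_i^\top$ and $Q_{ii'}=\E'Y_iY_{i'}^\top$.
We can write $Q_{ii'}=Q_i^{1/2}OQ_{i'}^{1/2}$ with $\|O\|\le1$, so $\|Q_{ii'}\|_F^2\le\|Q_i\|_F\|Q_{i'}\|_F$.
By Wick's formula, the variance of $Y_i^\top Y_{i'}$ under $\E'$ is $\tr(Q_iQ_{i'})+\tr(Q_{ii'}^2)\le2\|Q_i\|_F\|Q_{i'}\|_F$. Consequently,
\begin{equation}\label{eq:gram}
\E'\|\Y_I\Y_I^\top-\E'\Y_I\Y_I^\top\|_F^2\le2\Big(\eta\sum_{i\in I}\|Q_i\|_F\Big)^2\le4\eta\sum_{i\in I}\tr Q_i^2.
\end{equation}
Expand $\tr Q_i^2$ using $Q_i=2\eta\sum_{\ell<i}J_{i-\ell,i}J_{i-\ell,i}^\top$.
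There are at most $L+1$ pairs with $\ell+\ell'=L$.
Each gives a trace of $2L$ factors $M_a$ with $i-L\le a<i$, in which each index occurs at most four times.
By \eqref{eq:holder},
\[
\tr Q_i^2\le4R+16\eta^2\sum_{L\ge1}\ \sum_{i-L\le a<i}e^{-L\eta}\tr M_a^L.
\]
A pair $(a,L)$ occurs for at most $L$ values of $i\in I$, and only if $L\ge\dist(a,I)$.
Thus, by \eqref{eq:spec},
\[
\eta\sum_{i\in I}\tr Q_i^2\le8R+16R\,\eta\sum_ae^{-\eta\dist(a,I)}\le CR.
\]
Part (b) gives $\|\E'\Y_I\Y_I^\top\|\le CR$.
With \eqref{eq:gram}, we get $\E'\|\Y_I\|^2\le CR+C\sqrt R\le CR$.
\end{proof}

The next proposition is the central estimate.
\begin{proposition}\label{prop:lin}
For any $n\times d$ matrix $\sX$ not depending on $Z'$,
\[
\E'\|\sX^\top\Y\|^2\le C\Lambda^2,\qquad\text{where }\Lambda^2=R\|\sX\|^2+\sum_I\|\sX_I\|^2.
\]
\end{proposition}
\begin{proof}
The trajectory is fixed throughout this proof, and we omit the prime on $\E'$.

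(Step 1: Decomposition by lag)
For $k\ge0$ let $\tau_k=2^k\eta$.
Define $\Y_k$ like $\Y$, keeping in each $Y_i$ only the terms whose lag $\ell=i-j$ satisfies $2^k\le\ell+1<2^{k+1}$.
Then $G=\sX^\top\Y$ is the finite sum of the matrices $G_k=\sX^\top\Y_k$.
For a matrix $B$ with $d$ rows, let $\omega_k(B)$ be the maximum of $\|J_{j,j+\ell}^\top B\|_F^2$ over $j$ and these $2^k$ lags.
By contractivity and Lemma~\ref{lem:jac}(a), for unit vectors $u$,
\begin{equation}\label{eq:omega}
\omega_k(u)\le Ce^{-\tau_k},\qquad\omega_k(I_d)\le CRe^{-\tau_k}/\tau_k^2.
\end{equation}
For a unit vector $v$ and $w=\sX v$, the Cauchy--Schwarz inequality over the lags gives
\begin{equation}\label{eq:k1}
\E|v^\top G_kB|^2=2\eta^2\sum_j\Big\|\sum_\ell w_{j+\ell}J_{j,j+\ell}^\top B\Big\|_F^2\le2\tau_k^2\,\omega_k(B)\|\sX\|^2.
\end{equation}
Rows of $\Y_k$ at distance at least $2^k$ use disjoint sets of the vectors $Z_j'$.
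So each summand of $G_k=\sum_I\sX_I^\top\Y_{k,I}$ is independent of all but $C(1+\tau_k)$ others.
Since the summands are centred and $\E\|\Y_{k,I}B\|_F^2\le4\tau_k\omega_k(B)$,
\begin{equation}\label{eq:k2}
\E\|G_kB\|_F^2\le C(1+\tau_k)\tau_k\,\omega_k(B)\sum_I\|\sX_I\|^2.
\end{equation}
Take $B=I_d$ and $B=u$ in \eqref{eq:k1} and \eqref{eq:k2}, and use \eqref{eq:omega}.
With $\Lambda_k=e^{-\tau_k/4}\Lambda$, we obtain
\begin{equation}\label{eq:four}
\begin{aligned}
\sigma_1(G_k)&\le C\Lambda_k,&\qquad\sigma_*(G_k)&\le C\tau_kR^{-1/2}\Lambda_k,\\
\sigma_2(G_k)&\le C\tau_k^{1/2}\Lambda_k,&\sigma_F(G_k)&\le C\tau_k^{-1/2}R^{1/2}\Lambda_k.
\end{aligned}
\end{equation}
Lemma~\ref{lem:cg} then gives $\E\|G_k\|\le Ce^{-\tau_k/8}\Lambda$.

(Step 2: Products of two pieces)
Summing the last bound over $k$ would lose a factor $\log(1/\eta)$, because $\sigma_1(G_k)$ need not be small when $\tau_k$ is small.
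We use \eqref{eq:dec} instead.
Let $(G_j')_j$ be an independent copy of $(G_j)_j$, and let $k\le j$.
Given $G_j'$, the matrix $G_j'G_k^\top$ is Gaussian, and its four parameters satisfy
\begin{gather*}
\sigma_1\le\sigma_2(G_k)\|G_j'\|,\qquad\sigma_2\le\sigma_*(G_k)\|G_j'\|_F,\\
\sigma_*\le\sigma_*(G_k)\|G_j'\|,\qquad\sigma_F\le\sigma_F(G_k)\|G_j'\|.
\end{gather*}
The second bound holds because $\Cov(G_k^\top u)\preceq\sigma_*(G_k)^2I_d$ for unit vectors $u$.
None of the four bounds involves $\sigma_1(G_k)$.
By Lemma~\ref{lem:cg}, \eqref{eq:four} and $\tau_k\tau_j^{-1/2}\le\tau_k^{1/4}\tau_j^{1/4}$,
\begin{align*}
\E\|G_j'G_k^\top\|&\le C\sigma_*(G_k)\sigma_F(G_j)+C\Big(\sigma_2(G_k)+\sqrt{\sigma_*(G_k)\sigma_F(G_k)}\Big)\E\|G_j\|\\
&\le C\tau_k^{1/4}e^{-\tau_j/8}\Lambda^2.
\end{align*}
The terms with $k>j$ are handled by transposing and exchanging the two copies. Hence
\[
\E\|G'G^\top\|\le C\Lambda^2\sum_je^{-\tau_j/8}\sum_{k\le j}\tau_k^{1/4}\le C\Lambda^2\sum_j\tau_j^{1/4}e^{-\tau_j/8}\le C\Lambda^2.
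\]
Finally, $\sigma_1(G)^2\le CR\|\sX\|^2$ by Lemma~\ref{lem:jac}(b), and \eqref{eq:dec} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ be the mean of $\pi_\eta$, let $\X$ be the matrix with rows $\sqrt\eta(X_i-\mu)^\top$, $m<i\le m+n$, and put $W=\X^\top\X$.
Write $\E_0$ for the conditional expectation given $X_0$.

(Step 1: Effect of the initial law)
Couple the chain synchronously with a stationary chain whose initial value is independent of $X_0$.
By the second condition in \eqref{eq:burn},
\begin{equation}\label{eq:mean}
\E\|\E_0\X\|_F^2\le\eta\sum_{i>m}(1-\eta)^{2i}\left(2\E|X_0-x^*|^2+4d\right)\le T.
\end{equation}
This is the only use of that condition.
In the symmetric case $\E_0\X=0$ and we may take $\kappa_0=0$, so \eqref{eq:burn} is not needed.
From \eqref{eq:var} and \eqref{eq:mean} we get $\|\E W\|\le3T$.

Let $\X'$ be built from the same noise $Z$ and an independent copy of $X_0$.
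Apply the Poincar\'e inequality for $X_0$ to each entry, conditionally on $Z$.
With Lemma~\ref{lem:jac}(a) and the first condition in \eqref{eq:burn}, this gives
\begin{equation}\label{eq:init}
\E\|\X-\X'\|_F^2\le2\kappa_0\eta\sum_{i=m+1}^{m+n}\E\|J_{0,i}\|_F^2\le8r.
\end{equation}
Therefore $\E\|\E_0W-\E W\|\le\E\|\X^\top\X-\X'^\top\X'\|\le C(r\,\E\|\X\|^2)^{1/2}$.

(Step 2: Expected deviation)
Apply Lemma~\ref{lem:mp} with $p=2$ to $Z\mapsto\X_I$, conditionally on $X_0$.
By Lemma~\ref{lem:jac}(c), $\E\|\X_I-\E_0\X_I\|^2\le Cr$.
Together with \eqref{eq:mean}, this gives $\sum_I\E\|\X_I\|^2\le Cr(T+1)$.

The derivative of $Z\mapsto W$ in the direction $Z'$ is $\X^\top\Y+\Y^\top\X$.
Lemma~\ref{lem:mp} with $p=1$, Proposition~\ref{prop:lin} and the Cauchy--Schwarz inequality yield
\[
\E\|W-\E_0W\|\le4\E\|\X^\top\Y\|\le C\left(r\,\E\|\X\|^2+r(T+1)\right)^{1/2}.
\]
Let $\mathcal E=\E\|W-\E W\|$, which is finite.
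Since $\E\|\X\|^2\le\mathcal E+3T$, we have shown that $\mathcal E\le C\sqrt{r(\mathcal E+T+1)}$.
As $r\ge1$, this implies $\mathcal E\le C(\sqrt{rT}+r)$.

Next, $T\hS=\X^\top P\X=W-\zeta\zeta^\top$, where $\zeta=n^{-1/2}\X^\top\mathbf 1$.
We have $|\E\zeta|^2\le T$ by \eqref{eq:mean}.
Also $\E|\zeta-\E\zeta|^2\le Cr$, by Lemma~\ref{lem:mp}, Lemma~\ref{lem:jac}(b) and \eqref{eq:init}.
Hence $\E\|\zeta\zeta^\top-\E\zeta\zeta^\top\|\le C(\sqrt{rT}+r)$, and so
\begin{equation}\label{eq:expect}
T\,\E\|\hS-\E\hS\|\le C(\sqrt{rT}+r).
\end{equation}

(Step 3: Tail bound)
Define $\Phi(\sX)=\|\sX^\top P\sX-T\E\hS\|$.
This function is locally Lipschitz.
Since $\|T\E\hS\|\le3T$, it satisfies $\|\nabla\Phi\|_F\le2\|P\sX\|\le2\sqrt{\Phi+3T}$ almost everywhere.
So $\sqrt{\Phi+3T}$ is $1$-Lipschitz.
Put $t=\log\delta^{-1}$.
By Lemma~\ref{lem:lsi} and Jensen's inequality, with probability at least $1-\delta$,
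\[
\sqrt{\Phi(\X)+3T}\le\sqrt{\E\Phi(\X)+3T}+2\sqrt t.
\]
Squaring and using \eqref{eq:expect} gives $\Phi(\X)\le C(\sqrt{(r+t)T}+r+t)$.
Dividing by $T$ proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}
\begin{lemma}\label{lem:anti}
Let $\Xi$ have independent centred Gaussian columns $\Xi_1,\ldots,\Xi_d$ with $\Cov(\Xi_j)\succeq q_j\Pi$, where $\Pi$ is an orthogonal projection of rank $p\ge1$, $q_j\ge0$ and $q_1=1$.
Put $q=\sum_jq_j$.
For every deterministic matrix $S$ and every $t\ge9$,
\[
\Pr\left(\|\Xi^\top\Xi-S\|\ge c\sqrt{(p+t)(q+t)}\right)\ge e^{-t}.
\]
Moreover, $\Pr(\|\Xi^\top\Xi\|\ge q/2)\ge1/12$.
\end{lemma}
\begin{proof}
If $g\sim\calN(0,Q)$, then $\Pr(|g|^2\ge\tr Q/2)\ge1/12$ by the Paley--Zygmund inequality.
Taking $g=\Xi^\top w$ for a unit vector $w$ in the range of $\Pi$ proves the last claim.
Combining the same bound with the Gaussian tail along the top eigenvector of $Q$, we get
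\begin{equation}\label{eq:pz}
\Pr\left(|g|^2\ge c(\tr Q+t\|Q\|)\right)\ge e^{-t/3},\qquad t\ge9.
\end{equation}
Let $U,V$ be independent copies of $\Xi$.
Given $U$, the first column of $U^\top V+V^\top U$ is centred Gaussian, and its $j$th entry has variance at least $q_j|\Pi U_1|^2$.
Apply \eqref{eq:pz} to this column and to $\Pi U_1$.
With probability at least $e^{-2t/3}\ge2e^{-t}$, we obtain $\|U^\top V+V^\top U\|^2\ge c(p+t)(q+t)$.
By \eqref{eq:rot}, this matrix is distributed as the difference of two independent copies of $\Xi^\top\Xi-S$.
A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We may take $H$ diagonal.
Then $T\hS=\Xi^\top\Xi$, where $\Xi=P\X$ has independent centred Gaussian columns.
Define $\mathsf D_j$ on $\R^n$ by $(\mathsf D_jw)_i=w_i-(1-\eta h_j)w_{i-1}$, with $w_0=0$.
Conditioning on $X_m$ shows that the $j$th column of $\X$ has covariance at least $2\eta^2(\mathsf D_j^\top\mathsf D_j)^{-1}$.

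Let $p=1\vee\lfloor T/2\rfloor$, so that $T/4\le p\le4T$ and $2p\le n$.
Let $\Pi$ be the projection onto the span of the vectors $(\sin(2\pi ki/(n+1)))_{i=1}^n$, $1\le k\le p$.
The coordinates of each vector sum to zero.
The vectors are orthogonal eigenvectors of the discrete Dirichlet Laplacian, with eigenvalues at most $(2\pi p/n)^2\le C\eta^2$.
Hence $|\mathsf D_jw|\le C\eta h_j|w|$ on the range of $\Pi$.
For any $z\in\R^n$ it follows that
\[
|\Pi z|^2=z^\top\Pi z\le|(\mathsf D_j^{-1})^\top z|\,|\mathsf D_j\Pi z|\le C\eta h_j|(\mathsf D_j^{-1})^\top z|\,|\Pi z|.
\]
Since $\Pi P=\Pi$, we conclude that $\Cov(\Xi_j)\succeq ch_j^{-2}\Pi$.

Apply Lemma~\ref{lem:anti} to a constant multiple of $\Xi$, with $q=r$ and $t=\log\delta^{-1}$.
Fix a large absolute constant $C_1$.
If $r\le C_1(T+t)$, then $\sqrt{(p+t)(r+t)}\ge cT\Psi((r+t)/T)$, and the first assertion of the lemma gives the result.
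Otherwise we use the second assertion and $\|S\|\le2$.
With probability at least $1/12$, they give $T\|\hS-S\|\ge cr-2T$, which is at least a constant multiple of $T\Psi((r+t)/T)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
The standard deviation of $u^\top X$, for a unit vector $u$, is a $1$-Lipschitz function of the law of $X$ in $W_2$.
Hence $\|\Cov(\nu)-\Cov(\nu')\|\le3W_2(\nu,\nu')$ whenever both covariance matrices have norm at most $2$.
This norm bound holds for the laws of the $X_i$ and for their limit $\pi_\eta$ by \eqref{eq:var}, and for $\pi$ by its Poincar\'e inequality.

Theorem 1 of \citet{PW26} states that $W_2(\pi,\pi_\eta)\le6\eta\sqrt{\kappa\beta d}$ under Assumption~\ref{asmp} when $\eta\le1/\beta$.
Thus $\|\Cov(\pi_\eta)-\Cov(\pi)\|\le18\eta\kappa\sqrt d$.

For $i>m$, the law of $X_i$ is within $(1-\eta)^i\sqrt{2d}\le(1-\eta)^{i-m}$ of $\pi_\eta$ in $W_2$.
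We have
\[
\E\hS=\frac1n\sum_i\Cov(X_i)+\frac1n\sum_i(\E X_i-\E\bar X_n)(\E X_i-\E\bar X_n)^\top-\Cov(\bar X_n).
\]
The first term is within $3/T$ of $\Cov(\pi_\eta)$.
The second has norm at most $n^{-1}\sum_i|\E X_i-\mu|^2\le1/T$, and the third has norm at most $2/T$.

Finally, \eqref{eq:burn} holds because $\kappa_0=0$ and $4d(1-\eta)^{m+1}\le1\le T$.
By Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\|\hS-\Cov(\pi)\|\le18\eta\kappa\sqrt d+\frac6T+C\Psi\left(\frac{\bar r+\log\delta^{-1}}T\right)\le\epsilon.
\]
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
A Gaussian target forces $T$ to be large, and a second target forces $\eta$ to be small.

(Step 1: The time horizon)
Take a diagonal $H$ whose first $\lfloor\bar r/2\rfloor$ entries equal $1$ and whose other entries equal $\kappa$.
Then $\bar r/4\le\tr H^{-2}\le\bar r$.
Accuracy implies $\E(\hS)_{11}\ge1/2$, and in particular $n\ge2$.
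If $T\le1$, the autoregressive recursion and \eqref{eq:var} give
\[
\E(\hS)_{11}=\frac1{2n^2}\sum_{i,i'}\E(X_{i,1}-X_{i',1})^2\le T^2+T\le2T.
\]
So $T\ge1/4$, and Proposition~\ref{prop:gauss}, applied with $2\delta$, yields
\begin{equation}\label{eq:T}
T\ge c(\bar r+\log\delta^{-1})/\epsilon^2\ge c\log d/\epsilon^2.
\end{equation}

(Step 2: A slow coordinate coupled to the radius of the fast ones)
Let $\theta\in(0,1/2]$ be an absolute constant, to be fixed in Step 5.
The constants in Steps 3 and 4 do not depend on it. Put
\[
b=\theta\kappa\ge2,\qquad h=b\eta<\theta,\qquad D=(d-1)\wedge\lfloor h^{-2}\rfloor.
\]
Write $x=(y,z,z')\in\R\times\R^D\times\R^{d-1-D}$ and $w=\sqrt b\,z$.
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
\psi(y,w)=\frac{\lambda y^2}{1+y^2}\,\chi(|w|-\sqrt D),\qquad U_s(y,w)=y^2+\frac{1-s}2|w|^2+\psi(y,w).
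\]
Since $\chi'$ vanishes unless $|w|\ge\sqrt D\ge1$, there is an absolute $\lambda>0$ for which $\|\nabla^2\psi\|\le1/2$.
Take $f(x)=U_0(y,\sqrt b\,z)+b|z'|^2/2$.
Its minimizer is $0$, and
\[
\diag(3/2,\,(b/2)I_{d-1})\preceq\nabla^2f\preceq\diag(5/2,\,(3b/2)I_{d-1}).
\]
So $f$ satisfies Assumption~\ref{asmp} and $\rho\le1+4d/b^2\le\bar r$, provided that the constant $C$ in the statement is large in terms of $\theta$.
The coordinates $z'$ evolve independently, and we ignore them.
Let $\nu_s\propto e^{-U_s}$ and $v(s)=\int y^2\diff\nu_s$.
By symmetry, $\Cov(\pi)_{11}=v(0)$.

(Step 3: ULA estimates $v(h/2)$)
Put $s=h/2$ and define $\gamma$ by $e^{-\gamma\eta(1-s)}=1-h$, so that $b\le\gamma\le2b$.
With $\underline t=\eta\lfloor t/\eta\rfloor$, let $\xi_t=(y_t,w_t)$ start from $0$ and solve
\begin{align*}
\diff y_t&=-\left(2y_{\underline t}+\partial_y\psi(\xi_{\underline t})\right)\diff t+\sqrt2\,\diff B_t^y,\\
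\diff w_t&=-\gamma(1-s)\left(w_t+\nabla_w\psi(\xi_{\underline t})\right)\diff t+\sqrt{2\gamma}\,\diff B_t^w.
\end{align*}
Over one step, the second equation maps $w$ to $(1-h)w-h\nabla_w\psi$ plus Gaussian noise of variance $(1-(1-h)^2)/(1-s)=2h$ per coordinate.
Thus $(\xi_{i\eta})_i$ is exactly ULA for $f$ in the variables $(y,w)$.
In particular, $\E y_{i\eta}=0$ by symmetry, and $\E y_{i\eta}^2\le2$ by \eqref{eq:var}.
With $\Gamma=\diag(1,\gamma I_D)$, the equations read
\begin{gather*}
\diff\xi_t=-\Gamma\left(\nabla U_s(\xi_t)+e_t\right)\diff t+\sqrt{2\Gamma}\,\diff B_t,\\
e_t=\nabla\psi(\xi_{\underline t})-\nabla\psi(\xi_t)+\left(2(y_{\underline t}-y_t),\,-s\nabla_w\psi(\xi_{\underline t})\right).
\end{gather*}

We claim that $\E|e_t|^2\le Ch$.
The quantities $|\nabla\psi|$, $|\partial_y^2\nabla\psi|$ and $\|\nabla^2\psi\|_F$ are bounded by absolute constants.
For the last one, note that the $D-1$ tangential eigenvalues are $\calO(D^{-1/2})$.
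Let $\mathcal L=\Delta_w-(1-s)w\cdot\nabla_w$. For a smooth function $\phi$ of $|w|$,
\[
\mathcal L\phi=\phi''+\Big(\frac{D-1}{|w|}-(1-s)|w|\Big)\phi',\qquad
\mathcal L\Big(\phi\,\frac w{|w|}\Big)=\Big(\mathcal L\phi-\frac{D-1}{|w|^2}\phi\Big)\frac w{|w|}.
\]
On the shell $\sqrt D\le|w|\le\sqrt D+1$, the coefficient of $\phi'$ is at most $5$ in absolute value, since $h\sqrt D\le1$.
Hence $|\mathcal L\nabla\psi|\le C$ everywhere.
By It\^o's formula, $\nabla\psi(\xi_t)$ has drift of $L^2$ norm at most $Cb$, and its total quadratic variation grows at rate at most $Cb$.
Therefore $\E|\nabla\psi(\xi_t)-\nabla\psi(\xi_{\underline t})|^2\le C(h^2+h)$.
As $\E(y_t-y_{\underline t})^2\le C\eta$, the claim follows.

Let $\tilde\xi_t=(\tilde y_t,\tilde w_t)$ be the stationary solution of $\diff\tilde\xi_t=-\Gamma\nabla U_s(\tilde\xi_t)\diff t+\sqrt{2\Gamma}\,\diff B_t$, whose law is $\nu_s$.
Since $U_s$ is even and $(1/4)$-convex, $\E|\tilde\xi_0|^2\le4d$ and $v(s)\le4$.
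The difference $u_t=\xi_t-\tilde\xi_t$ satisfies
\[
\frac{\diff}{\diff t}u_t^\top\Gamma^{-1}u_t\le-\frac12|u_t|^2+2|u_t||e_t|\le-\frac14u_t^\top\Gamma^{-1}u_t+4|e_t|^2.
\]
Gr\"onwall's inequality gives $\E(y_t-\tilde y_t)^2\le4de^{-t/4}+Ch$, and so
\[
|\E y_{i\eta}^2-v(h/2)|\le C\big(1\wedge\sqrt d\,e^{-i\eta/8}\big)+C\sqrt h.
\]
Averaging over $i$ and using $\|\Cov(\bar X_n)\|\le2/T$, we get
\[
|\E(\hS)_{11}-v(h/2)|\le C\sqrt h+C\log d/T.
\]
The Poincar\'e inequality from Lemma~\ref{lem:lsi} gives $\Var((\hS)_{11})\le8\E(\hS)_{11}/T\le16/T$.
By accuracy and Chebyshev's inequality, $|\E(\hS)_{11}-v(0)|\le\epsilon+6/\sqrt T$.
With \eqref{eq:T}, we conclude that
\begin{equation}\label{eq:close}
|v(h/2)-v(0)|\le C(\sqrt h+\epsilon).
\end{equation}

(Step 4: $v(h/2)$ differs from $v(0)$)
For $s\in[0,h/2]$ we have $v'(s)=\Cov_{\nu_s}(y^2,|w|^2)/2$.
Let $V(a)$ be the second moment of the density proportional to $\exp(-y^2-a\lambda y^2/(1+y^2))$.
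The function $V$ is strictly decreasing, because $y^2/(1+y^2)$ is strictly increasing in $y^2$.
Under $\nu_s$, the conditional mean of $y^2$ given $w$ is $V(\chi(|w|-\sqrt D))$, a nonincreasing function of $|w|$.
Writing the covariance in terms of two independent copies of $w$, we obtain
\[
-v'(s)\ge(V(0)-V(1))\sqrt D\;\nu_s(|w|\le\sqrt D)\;\nu_s(|w|\ge\sqrt D+1).
\]
Let $g\sim\calN(0,I_D)$.
Since $0\le\psi\le\lambda$ and $s\sqrt D\le1/2$, the two probabilities are at least $e^{-\lambda}\Pr(|g|\le\sqrt D-1/2)$ and $e^{-\lambda}\Pr(|g|\ge\sqrt D+1)$, respectively.
These are positive for each $D\ge1$, and they have positive limits by the central limit theorem.
Thus $v(0)-v(h/2)\ge ch\sqrt D$.

(Step 5: Conclusion)
By \eqref{eq:close} and Step 4, $h\sqrt D\le C_0(\sqrt h+\epsilon)$ for an absolute constant $C_0$.
Choose $\theta$ and the upper bound on $\epsilon$ so that $C_0(\sqrt\theta+\epsilon)<1/2$.
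This excludes $D=\lfloor h^{-2}\rfloor$, so $D=d-1$.
It follows that $h\le C(1/d+\epsilon/\sqrt d)\le C\epsilon/\sqrt d$, where we used $\epsilon\ge d^{-1/2}$.
Hence $\eta\le C\epsilon/(\kappa\sqrt d)$, and the bound on $n=T/\eta$ follows from \eqref{eq:T}. \qed

\subsection{Proof of Proposition~\ref{prop:ep}}
Take $H$ diagonal.
The coordinates of $X_i$ are independent centred Gaussian variables with variances
\[
v_{i,j}=2\eta\sum_{\ell<i}(1-\eta h_j)^{2\ell}=\frac{1-(1-\eta h_j)^{2i}}{h_j(1-\eta h_j/2)}.
\]

(a) We have $|v_{i,j}-1/h_j|\le\eta+2(1-\eta)^{2i}$ and $\|\Cov(\bar X_n)\|\le2/T$.
Hence $\|\E\hS-\Cov(\pi)\|\le\eta+4/T$.
The claim now follows from the symmetric case of Theorem~\ref{thm:main}.

(b) Accuracy implies $1/2\le\E(\tilde\Sigma_N)_{11}\le v_{m+1,1}\le2\eta(m+1)$, and also $N\ge2$.
Therefore $m+1\ge1/(4\eta)$, and $v_{m+1,j}\ge(1-e^{-1/2})/h_j$ for all $j$.
We can write $N\tilde\Sigma_N=\Xi^\top\Xi$, where $\Xi$ has independent centred Gaussian columns with covariances $v_{m+1,j}\Pi$, and $\Pi$ is the centring projection of rank $N-1$.
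Apply Lemma~\ref{lem:anti} to a constant multiple of $\Xi$, with $q_j=1/h_j$ and $t=\log(1/(2\delta))$.
With probability at least $2\delta$, we get $\|\tilde\Sigma_N-\Cov(\pi)\|\ge c\sqrt{(r_1+t)/N}$.
So $N\ge c(r_1+\log\delta^{-1})/\epsilon^2$.
Multiplying by the bound on $m+1$ completes the proof. \qed

\end{document}
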